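\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Zp}{\mathbb{Z}_{\square}}
\newcommand{\nil}{\mathit{nil}}
\newcommand{\cons}{\mathit{cons}}
\newcommand{\head}{\mathit{head}}
\newcommand{\tail}{\mathit{tail}}
\newcommand{\fst}{\mathit{fst}}
\newcommand{\pad}{\mathit{pad}}
\newcommand{\init}{\mathit{init}}
\newcommand{\shift}{\mathit{shift}}
\newcommand{\padding}{\mathit{padding}}
\newcommand{\fin}{\mathit{end}}
\newcommand{\idle}{\mathit{idle}}
\newcommand{\Sub}{\mathcal{S}}
\newcommand{\seq}[1]{\widetilde{#1}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket_{\alpha}}
\newcommand{\num}[1]{\langle #1\rangle}
\newcommand{\prd}[1]{\underline{#1}}

\begin{document}
\title{Symbolic Automatic Relations: Short Proofs of Undecidability and of the Reduction to CHC Solving}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Short Proofs for Symbolic Automatic Relations}
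\institute{}
\maketitle

\begin{abstract}
Symbolic automatic relations (SARs) describe properties of integer lists by
automata with arithmetic guards. Shimoda, Kobayashi, Sakayori and Sato showed
that satisfiability of SAR atoms is undecidable, and reduced it to solving
constrained Horn clauses (CHCs) without lists. Their reduction unrolls the
automaton to reach a normal form, and its correctness proof analyzes SLD
derivations. We give a proof that needs neither step: when the atom is
unsatisfiable, we write down a model of the clauses and check it by prepending
one letter. The argument proves their translation correct for normal atoms in
which no list variable is repeated as an argument, a tacit assumption of the
original proof that cannot be dropped. It also yields a direct translation of
arbitrary atoms, with no such assumption and no additional states. For
undecidability, we give a short proof using one state and one transition.
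\end{abstract}

\section{Introduction}

Program verifiers commonly hand their proof obligations to SMT solvers and to
solvers for constrained Horn clauses (CHCs)~\cite{BGMR15}. Obligations about
lists are often much harder for these tools than obligations about integers,
so it is useful to translate the former into the latter. Shimoda, Kobayashi,
Sakayori and Sato~\cite{SKSS21} introduced \emph{symbolic automatic relations}
(SARs) for this purpose. Such a relation $R_M$ is given by a finite automaton
$M$ that scans several lists in parallel and tests arithmetic conditions on the
current elements. For example, sortedness has the form $R_M(X,\tail(X))$: the
second argument lets $M$ compare each element with its successor.

Two theorems are proved in~\cite{SKSS21} about atoms $R_M(\seq T,\seq t)$,
whose arguments are list terms and integer terms. The first says that their
satisfiability is undecidable. The second, on which the solver of that paper
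rests, says that an atom in a certain normal form is satisfiable exactly when
an associated set of list-free CHCs is unsatisfiable. Its proof appeals to the
completeness of SLD resolution, composes the unifiers of a derivation, and
recovers from them a run, a tuple of lists, and an assignment. A separate
argument brings atoms into normal form by unrolling the automaton and removing
occurrences of $\cons$ one at a time.

In this paper we replace both arguments by using the fact that a list is
determined by its first letter and its tail, where the first letter of the
empty list is a padding symbol. This fact turns arbitrary arguments into
equations $w_j=\tail(w_i)$ and a condition on first letters, so no normal form
is needed. It also shows that the side conditions in the clauses say exactly
when a letter can be prepended to a solution of these equations. A model of the
clauses can then be defined outright, and checked without induction or any
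theorem about Horn clauses.

One point in the statement needs care. Read literally, Theorem~2
of~\cite{SKSS21} admits atoms such as $R_M(X,X)$, for which it can fail
(Remark~\ref{rem:repeat}). The original proof tacitly assumes that no list
variable is repeated as an argument. We make this assumption explicit for the
original translation. Our direct translation does not need it.

The contributions are: (i) a short semantic proof of the correctness theorem,
with the assumption just stated; (ii) a translation of all atoms, justified by
the same proof, that keeps the states of the automaton unchanged; and (iii) an
undecidability proof with a one-state automaton. The only external result we
use is the undecidability of Post's correspondence problem, and only for~(iii).

Sections~\ref{sec:prelim} and~\ref{sec:sar} recall the definitions.
Section~\ref{sec:undec} proves undecidability, and Section~\ref{sec:red}, which
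is independent of it, treats the reduction. Section~\ref{sec:related} compares
the proofs with earlier work, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We fix the logical setting, which is that of~\cite{SKSS21}.

\paragraph{Notations.}
A \emph{list} is an element of $\Z^*$, and $\epsilon$ is the empty word. We put
$\Zp=\Z\cup\{\square\}$, where $\square\notin\Z$ is the \emph{padding symbol}.
A tilde, as in $\seq x$, indicates a sequence of variables or terms.

\subsection{Terms over Lists}

Fix a signature of total functions and predicates on $\Z$ in which $0$, $1$,
$+$, $=$ and $<$ are available. With $f$ ranging over its function symbols,
\emph{integer terms} and \emph{list terms} are given by
\[
 t::=z\mid f(t_1,\dots,t_r)\mid\head(T),\qquad
 T::=X\mid\nil\mid\cons(t,T)\mid\tail(T).
\]
The list operations have their usual meaning, with $\head(\epsilon)=0$ and
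$\tail(\epsilon)=\epsilon$. The values of terms under an assignment $\alpha$
are written $\sem t$ and $\sem T$.

Let $\fst(w)$ be the first element of the list $w$, or $\square$ if
$w=\epsilon$. We shall use the following evident fact.
\begin{description}
\item[(L)] Let $a\in\Zp$ and $w'\in\Z^*$. There is at most one list $w$ with
$\fst(w)=a$ and $\tail(w)=w'$. It exists iff $a=\square$ implies $w'=\epsilon$.
\end{description}
On tuples of lists, $\fst$ and $\tail$ act componentwise.

\subsection{Constraints and CHCs}

A \emph{constraint} is a first-order formula over the integer signature and one
more predicate $\pad$. Constraints are interpreted in $\Zp$. The predicate
$\pad$ holds only of $\square$. When some argument is $\square$, an arithmetic
function returns $\square$ and an arithmetic predicate is false. In particular,
an equation in a constraint holds only if both sides are integers. Identity on
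$\Zp$ is expressed by $u\doteq v$, which abbreviates
$u=v\lor(\pad(u)\land\pad(v))$. Outside constraints, ``$=$'' has its ordinary
meaning.

A \emph{linear CHC} has the form $H\Leftarrow\psi$ or $H\Leftarrow B\land\psi$.
Here $\psi$ is a constraint, $B$ is a predicate variable applied to variables,
and $H$ is another such application or $\bot$. A \emph{model} of a set of CHCs
interprets the predicate variables as relations on $\Zp$ so that each clause
holds for all values of its variables. As usual, the relations need not be
definable by constraints. The set is \emph{satisfiable modulo $\Zp$} if it has
a model.

\section{Symbolic Automatic Relations}\label{sec:sar}

We next recall the automata of~\cite{SKSS21} and the way they read lists.

\begin{definition}[Symbolic synchronous automaton]
A \emph{$(k,n)$-ary ss-NFA} $M=(Q,I,F,\Delta)$ has a finite set $Q$ of states,
sets $I,F\subseteq Q$ of initial and final states, and a finite set $\Delta$ of
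transitions $(p,\varphi,q)$. Each \emph{guard} $\varphi(\seq l,\seq x)$ is a
constraint in the track variables $l_0,\dots,l_{k-1}$ and the parameters
$x_0,\dots,x_{n-1}$. We call $M$ \emph{effective} if its guards define
decidable sets.

For $d\in\Zp^n$, the automaton $M(d)$ can move from $p$ to $q$ on the letter
$a\in\Zp^k$ if $\varphi(a,d)$ holds for some $(p,\varphi,q)\in\Delta$. It
\emph{accepts a word from $p$} if the word labels a path from $p$ to a final
state. It \emph{accepts} the word if it does so from some initial state.
\end{definition}

Allowing $\square$ as a parameter value is only a convenience, since the
parameters of an atom will always be integers. We may also index the tracks by
any finite set.

\begin{definition}[Convolution and atoms]
Let $w\in(\Z^*)^k$, and let $m$ be the greatest length of a component of $w$
(zero if $k=0$). The \emph{convolution} of $w$ is the word
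\[
 c(w)=\fst(w)\,\fst(\tail(w))\cdots\fst(\tail^{m-1}(w))
\]
of length $m$ over $\Zp^k$. An \emph{atom} is a formula
$R_M(T_0,\dots,T_{k-1},t_0,\dots,t_{n-1})$, where $M$ is a $(k,n)$-ary ss-NFA.
An assignment $\alpha$ \emph{satisfies} it if $M(\sem{t_0},\dots,\sem{t_{n-1}})$
accepts $c(\sem{T_0},\dots,\sem{T_{k-1}})$.
\end{definition}

Call the letter $(\square,\dots,\square)$ \emph{blank}. The definition gives at
once:
\begin{description}
\item[(C)] No letter of $c(w)$ is blank. If $\fst(w)$ is blank, then
$c(w)=\epsilon$. Otherwise $c(w)=\fst(w)\,c(\tail(w))$.
\end{description}

The $\Sigma_1^{\mathrm{sar}}$-formulas of~\cite{SKSS21} are, by definition,
effectively equivalent to existentially quantified atoms. A reduction for the
satisfiability of atoms therefore applies to them as well.

\section{Undecidability Result}\label{sec:undec}

We use Post's theorem~\cite{Post46} in the following form. Given pairs
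$(r_1,s_1),\dots,(r_N,s_N)$ of nonempty words over $\{1,2\}$, it is undecidable
whether there is a \emph{match}, that is, a sequence $i_1,\dots,i_m$ with
$m\ge1$ and $r_{i_1}\cdots r_{i_m}=s_{i_1}\cdots s_{i_m}$.

\begin{theorem}[Undecidability]\label{thm:undec}
Satisfiability of atoms $R_M(\seq T)$, for effective ss-NFAs $M$ without
parameters, is undecidable. This holds already for the atoms
\[
 R_M(\cons(0,X),\cons(0,Y),X,Y)
\]
in which $M$ has one state and one transition, with a quantifier-free guard of
linear arithmetic.
\end{theorem}

\begin{proof}
Let $\num r$ be the value of $r\in\{1,2\}^*$ as a decimal numeral, with
$\num\epsilon=0$. This map is injective, and
$\num{rr'}=10^{|r'|}\num r+\num{r'}$. Let the only state of $M$ be initial and
final, with a loop guarded by $\mathit{step}\lor\mathit{stop}$, where
\begin{align*}
 \mathit{step}&:=\bigvee_{i=1}^N
 \bigl(l_2=10^{|r_i|}l_0+\num{r_i}\ \land\ l_3=10^{|s_i|}l_1+\num{s_i}\bigr),\\
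 \mathit{stop}&:=(l_0=l_1\land 0<l_0).
\end{align*}
Under any assignment, the input of $M$ is
$(e_0,e_1)(e_1,e_2)\cdots(e_m,e_{m+1})$, where $e_0=(0,0)$, the word
$e_1\cdots e_m$ is the convolution of $X$ and $Y$, and
$e_{m+1}=(\square,\square)$.

Given a match $i_1,\dots,i_m$, choose $X$ and $Y$ so that
\begin{equation}\label{eq:pcp}
 e_j=(\num{r_{i_1}\cdots r_{i_j}},\num{s_{i_1}\cdots s_{i_j}})
\end{equation}
for $j\le m$. The last letter satisfies $\mathit{stop}$ and the others satisfy
$\mathit{step}$, so $M$ accepts.

Conversely, let $M$ accept. The last letter contains $\square$, so it fails
$\mathit{step}$ and satisfies $\mathit{stop}$. Take the first letter
$(e_j,e_{j+1})$ that satisfies $\mathit{stop}$. All earlier letters satisfy
$\mathit{step}$, so \eqref{eq:pcp} holds for some $i_1,\dots,i_j$. By
$\mathit{stop}$, the two words in \eqref{eq:pcp} are equal and nonempty, which
gives a match. \qed
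\end{proof}

\begin{remark}
To obtain the arguments $(X,Y,\tail(X),\tail(Y))$ used in~\cite{SKSS21}, add a
non-final state and make it the only initial one. Give it a transition to the
old state, guarded by $(\mathit{step}\lor\mathit{stop})\land l_0=0\land l_1=0$.
\end{remark}

\section{Reduction to CHC Solving}\label{sec:red}

After an informal overview, we define the translations and prove them correct.

\subsection{Overview}

Consider the atom $R_M(\cons(z,Y),Y)$. A pair of lists $(w_0,w_1)$ is a value
of its arguments precisely when
\[
 w_1=\tail(w_0)\qquad\text{and}\qquad\fst(w_0)=z .
\]
For $R_M(X,\tail(X))$ the description is the same, without the second
condition. Thus $\cons$ and $\tail$ impose the same kind of equation. They
differ only in a condition on first letters, which can go into the initial
clauses. We call a problem of this shape a flat system.

In the clauses, $\prd q(a,d)$ refers to the situation in which $M(d)$ is in
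state $q$ and is about to read $a$. We shall interpret it as saying that
\emph{no} tuple of lists that begins with $a$ and satisfies the equations is
accepted from $q$. Under this reading, the contrapositive of a transition
clause just says that an accepted input can be extended by a letter at the
front.

\subsection{Translation}

\begin{definition}[Flat system]
A \emph{flat system} $\Phi=(M,E,\init)$ consists of a $(k,n)$-ary ss-NFA $M$, a
set $E$ of pairs of tracks, and a constraint $\init(\seq v,\seq x,\seq z)$.
Here $\seq v$ has one variable for each track, $\seq x$ lists the parameters,
and $\seq z$ lists any further free variables.

A tuple $w\in(\Z^*)^k$ is \emph{consistent} if $w_j=\tail(w_i)$ for all
$(i,j)\in E$. A \emph{solution} of $\Phi$ is a triple $(w,d,e)$, with $d$ and
$e$ tuples over $\Zp$, such that $w$ is consistent, $M(d)$ accepts $c(w)$, and
$\init(\fst(w),d,e)$ holds.
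\end{definition}

The following clauses are those of~\cite{SKSS21}, except that $E$ and $\init$
are now arbitrary.

\begin{definition}[Clauses]
For $\Phi=(M,E,\init)$ with $M=(Q,I,F,\Delta)$, the set $\Pi(\Phi)$ has a
predicate variable $\prd q$ for each $q\in Q$. It consists of the clauses
\begin{align}
 \prd q(\seq v,\seq x)&\Leftarrow\init(\seq v,\seq x,\seq z)
   &&\text{for }q\in I,\tag{I}\\
 \prd q(\seq v,\seq x)&\Leftarrow\prd p(\seq u,\seq x)\land
   \varphi(\seq u,\seq x)\land\shift\land\padding\land\lnot\fin
   &&\text{for }(p,\varphi,q)\in\Delta,\tag{T}\\
 \bot&\Leftarrow\prd q(\seq u,\seq x)\land\fin
   &&\text{for }q\in F,\tag{F}
\end{align}
where, with $i$ ranging over all tracks in the last two formulas,
\begin{gather*}
 \shift:=\bigwedge_{(i,j)\in E}v_i\doteq u_j,\\
 \padding:=\bigwedge_i(\pad(u_i)\Rightarrow\pad(v_i)),\qquad
 \fin:=\bigwedge_i\pad(u_i).
\end{gather*}
\end{definition}

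We describe two independent ways of presenting an atom as a flat system. The
first gives the original translation, and the second applies to every atom.
The variables of the atom are taken to be distinct from $\seq u$, $\seq v$ and
$\seq x$.

\subsubsection*{Normal atoms.}
An atom $A=R_M(\seq T,\seq y)$ is \emph{normal} if the $y_i$ are integer
variables, each $T_i$ is $\nil$ or of the form $\tail^m(X)$, and $\tail^m(X)$
is an argument whenever $\tail^{m+1}(X)$ is. It has \emph{no repeated list
variable} if there are no $i\ne j$ for which $T_i$ and $T_j$ are the same
variable. Thus $R_M(X,\tail(X))$ has no repeated list variable. For normal $A$,
let $\Phi_0(A)=(M,E,\init)$, where
\begin{align*}
 E&:=\{(i,j)\mid T_j\text{ is the term }\tail(T_i)\},\\
 \init&:=\bigwedge_{T_i=\nil}\pad(v_i)\ \land
 \bigwedge_{(i,j)\in E}(\pad(v_i)\Rightarrow\pad(v_j))\ \land\ \seq x=\seq y.
\end{align*}
Then $\Pi(\Phi_0(A))$ is, clause for clause, the translation
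in~\cite[Section~5.2]{SKSS21}.

\begin{lemma}\label{lem:normal}
A normal atom $A$ with no repeated list variable is satisfiable iff
$\Phi_0(A)$ has a solution.
\end{lemma}

\begin{proof}
Under a satisfying assignment, the values of $\seq T$ and $\seq y$ give a
solution; the middle part of $\init$ holds because $\tail(\epsilon)=\epsilon$.
Conversely, take a solution $(w,d,e)$. By $\seq x=\seq y$, the tuple $e$ gives
each $y_i$ the integer value $d_i$. Let $\alpha$ do the same. Each list
variable $X$ of $A$ is $T_i$ for exactly one $i$; put $\alpha(X)=w_i$. Then
$\sem{T_j}=w_j$ for all $j$: for $\nil$ by $\init$, and for $\tail^m(X)$ by
consistency and induction on $m$. So $\alpha$ satisfies $A$. \qed
\end{proof}

\subsubsection*{Arbitrary atoms.}
Let $A=R_M(\seq T,\seq t)$ be any atom. As tracks we take the set $\Sub$ of all
list terms occurring in $A$, at any depth and also inside integer terms. Let
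$E$ consist of the pairs
\[
 (S,\tail(S))\qquad\text{and}\qquad(\cons(t,S),S)
\]
that lie in $\Sub\times\Sub$. Choose a fresh variable $h_S$ for each
$S\in\Sub$. For an integer term $t$ in $A$, let $t^\circ$ be obtained by
replacing each outermost subterm $\head(S)$ by $h_S$. Let $\init$ be the
conjunction of
\begin{enumerate}
\item[(a)] $\lnot\pad(z)$, for each integer variable $z$ of $A$;
\item[(b)] $h_S=v_S\lor(\pad(v_S)\land h_S=0)$, for each $S\in\Sub$;
\item[(c)] $\pad(v_{\nil})$ if $\nil\in\Sub$, and $v_{\cons(t,S)}=t^\circ$ for
each $\cons(t,S)\in\Sub$;
\item[(d)] $x_i=t_i^\circ$, for each $i<n$.
\end{enumerate}
Some tracks may be longer than all the arguments $T_i$, so the automaton must
be able to wait. Put $\idle:=\bigwedge_{i<k}\pad(l_{T_i})$. Obtain $M^+$ from
$M$ by replacing each guard $\varphi$ by
$\varphi(l_{T_0},\dots,l_{T_{k-1}},\seq x)\land\lnot\idle$, and adding a loop
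guarded by $\idle$ at each final state. Let $\Phi(A)=(M^+,E,\init)$.

\begin{lemma}\label{lem:flat}
An arbitrary atom $A$ is satisfiable iff $\Phi(A)$ has a solution.
\end{lemma}

\begin{proof}
Let $w\in(\Z^*)^{\Sub}$. On the tracks $T_0,\dots,T_{k-1}$, the word $c(w)$
reads $c(w_{T_0},\dots,w_{T_{k-1}})$ followed by zero or more blanks. By (C),
$M^+$ moves like $M$ on the first part, and can use only the new loops on the
second. Hence
\begin{equation}\label{eq:wait}
 M^+(d)\text{ accepts }c(w)\iff M(d)\text{ accepts }c(w_{T_0},\dots,w_{T_{k-1}}).
\end{equation}
If $\alpha$ satisfies $A$, we therefore get a solution by taking $w_S=\sem S$
and $d_i=\sem{t_i}$, and giving $z$ and $h_S$ the values $\alpha(z)$ and
$\sem{\head(S)}$.

Conversely, take a solution $(w,d,e)$. Put $\alpha(X)=w_X$, and let $\alpha(z)$
be the value of $z$ in $e$, which is an integer by (a). We show by structural
induction on the terms in $A$ that $\sem S=w_S$, and that $\sem t$ is the value
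of $t^\circ$ under $e$. Variables and arithmetic symbols are immediate. The
case $\head(S)$ is (b), the case $\nil$ is (c), and the case $\tail(S)$ is
consistency. The list $w_{\cons(t,S)}$ has first element $\sem t$ by (c) and
tail $\sem S$ by consistency, so it is $\sem{\cons(t,S)}$. Now (d) gives
$d_i=\sem{t_i}$, and $\alpha$ satisfies $A$ by \eqref{eq:wait}. \qed
\end{proof}

\subsection{Correctness}

Fix a flat system $\Phi=(M,E,\init)$. If $w$ is consistent, so is $\tail(w)$:
apply $\tail$ to both sides of each equation. The next lemma describes the
opposite step.

\begin{lemma}[Prepending a letter]\label{lem:step}
Let $w'$ be consistent and let $a\in\Zp^k$. Then $\shift\land\padding$ holds at
$(\seq u,\seq v)=(a,\fst(w'))$ iff there is a consistent $w$ with $\fst(w)=a$
and $\tail(w)=w'$.
\end{lemma}

\begin{proof}
By (L), $\padding$ holds iff there is a tuple $w$ with $\fst(w)=a$ and
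$\tail(w)=w'$. For this unique $w$ and $(i,j)\in E$, comparing first letters
and tails gives
\[
 w_j=\tail(w_i)\iff w_j=w'_i\iff
 a_j=\fst(w'_i)\ \text{ and }\ w'_j=\tail(w'_i).
\]
The last equation holds because $w'$ is consistent. The one before it is the
conjunct of $\shift$ for $(i,j)$. \qed
\end{proof}

\begin{theorem}[Correctness]\label{thm:main}
A flat system $\Phi$ has a solution iff $\Pi(\Phi)$ is unsatisfiable modulo
$\Zp$.
\end{theorem}

\begin{proof}
(Only if) Let $(w,d,e)$ be a solution and put $a_s=\fst(\tail^s(w))$. Let
$q_0,\dots,q_m$ be an accepting path for $c(w)=a_0\cdots a_{m-1}$. These
letters are not blank, while $a_m$ is. Every $\tail^s(w)$ is consistent, so
$\shift\land\padding$ holds at $(a_s,a_{s+1})$ by Lemma~\ref{lem:step}. In a
model, (I) would give $\prd{q_0}(a_0,d)$, and (T) would then give
$\prd{q_s}(a_s,d)$ for $s=1,\dots,m$ in turn. This contradicts (F).

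(If) Suppose that $\Phi$ has no solution. Call $(q,a,d)$ \emph{live} if there
is a consistent $w$ with $\fst(w)=a$ such that $M(d)$ accepts $c(w)$ from $q$.
We check that
\[
 \prd q(a,d)\ :\Longleftrightarrow\ (q,a,d)\text{ is not live}
\]
defines a model.
\begin{itemize}
\item[(I)] If $q\in I$ and $\init(a,d,e)$ holds, a witness $w$ for the liveness
of $(q,a,d)$ would give a solution $(w,d,e)$. So $\prd q(a,d)$ holds.
\item[(T)] Let the constraint of the clause for $(p,\varphi,q)$ hold at
$(\seq u,\seq v,\seq x)=(a,b,d)$, and let $(q,b,d)$ be live with witness $w'$.
Lemma~\ref{lem:step} gives a consistent $w$ with $\fst(w)=a$ and
$\tail(w)=w'$. As $a$ is not blank, $c(w)=a\,c(w')$ by (C). As $\varphi(a,d)$
holds, $M(d)$ accepts this word from $p$. So $(p,a,d)$ is live, which is the
contrapositive of the clause.
\item[(F)] If $q\in F$ and $a$ is blank, the tuple of empty lists shows that
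$(q,a,d)$ is live. So the body of the clause is false. \qed
\end{itemize}
\end{proof}

Combining the theorem with Lemma~\ref{lem:normal} gives Theorem~2
of~\cite{SKSS21}. Combining it with Lemma~\ref{lem:flat} gives the full
reduction without passing through normal atoms.

\begin{corollary}\label{cor:normal}
A normal atom $A$ with no repeated list variable is satisfiable iff
$\Pi(\Phi_0(A))$ is unsatisfiable modulo $\Zp$. \qed
\end{corollary}

\begin{corollary}\label{cor:all}
An arbitrary atom $A$, with $(k,n)$-ary automaton $(Q,I,F,\Delta)$, is
satisfiable iff $\Pi(\Phi(A))$ is unsatisfiable modulo $\Zp$. This set is
computable from $A$. It has $|Q|$ predicate variables of arity $|\Sub|+n$, and
at most $|I|+|\Delta|+2|F|$ clauses. \qed
\end{corollary}

\begin{remark}\label{rem:repeat}
The assumption on repeated variables cannot be dropped from
Corollary~\ref{cor:normal}. Let $M$ have an initial state $p$, a different
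final state $q$, and the single transition $(p,l_0<l_1,q)$. The atom
$R_M(X,X)$ is normal and unsatisfiable. In the original translation, $E$ is
empty and $\init$ is true. The clauses force $\prd p(0,1)$, then
$\prd q(\square,\square)$, and then $\bot$, so they are unsatisfiable too.
Corollary~\ref{cor:all} covers this atom because equal terms share a track.
\end{remark}

\begin{remark}
The padding symbol can be removed by a routine coding. Define
$\pi\colon\Z^2\to\Zp$ by $\pi(0,n)=\square$, and $\pi(b,n)=n$ for $b\ne0$.
Replace every free or bound variable by a pair consisting of a flag and a
value. Translate $\pad(t)$ as ``some variable of $t$ has flag $0$''. Translate
an atomic arithmetic formula as ``all its variables have nonzero flags, and it
holds of their values''. A translated constraint then holds at a tuple iff the
original holds at its image under $\pi$. Models transfer in one direction by
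composition with $\pi$, and in the other by composition with a fixed right
inverse of $\pi$. We thus obtain equisatisfiable CHCs over $\Z$.
\end{remark}

\section{Related Work}\label{sec:related}

SARs combine automatic relations~\cite{BG00} with symbolic
automata~\cite{DV17}. The notion, the two theorems reproved here, and the shape
of the clauses, including $\shift$ and $\padding$, are due to Shimoda et
al.~\cite{SKSS21}. Theirs is the only earlier proof of the correctness theorem
that we know. Lemmas~\ref{lem:normal} and~\ref{lem:step} and
Theorem~\ref{thm:main} replace their Section~5.3 and Appendix~A.2, and use no
derivations, unifiers or completeness theorem. Lemma~\ref{lem:flat} replaces
their three normalization steps: filling gaps between iterated tails, removing
compound integer arguments, and eliminating $\cons$ by unrolling (their Lemma~1
and Appendix~A.1).

The general devices in our argument are standard. In safety verification, the
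states from which no error can be reached form the largest safe inductive set,
and our model is a variant of this idea; see~\cite{BGMR15} for the connection
between invariants and Horn clauses. Defining the model in terms of lists is
what reduces its verification to Lemma~\ref{lem:step}. Naming every subterm is
the usual flattening step of satisfiability procedures, used for lists
in~\cite{ABRS06}, for example.

For undecidability the gain is smaller, since the original reduction from
two-counter machines is already short. We keep its idea of reading a list
beside a shifted copy, but have no instructions or control states to simulate.
Coding Post's problem by positional numerals is classical. It appears in
Paterson's work on matrices~\cite{Paterson70}; see Bell and
Potapov~\cite{BP08} for undecidability with two-dimensional affine maps.
D'Antoni and Veanes~\cite{DV15} proved earlier undecidability results for
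symbolic automata that read several consecutive symbols at once.

Faella and Parlato~\cite{FP22} also encode runs of symbolic automata as CHCs,
for a different automaton model on data trees. Katsura et al.~\cite{KKSS25}
remove algebraic data types from CHCs by a sound abstraction based on
catamorphisms, whereas the translations studied here are exact and apply to SAR
atoms.

\section{Conclusion}\label{sec:concl}

The reduction from SARs to CHC solving follows from one lemma on prepending a
letter and an explicit model. The proof allows arbitrary tail equations and
initial constraints, so it also covers nested constructors and repeated
arguments through a direct translation. We have not measured how CHC solvers
perform on that translation. We also make no claim about the extension to trees
suggested in~\cite[Remark~3]{SKSS21}. Our proof uses that $\tail$ preserves
consistency, and the analogous statement fails for binary trees because the two
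child operations do not commute.

\end{document}
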